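\documentclass{article}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Balancing Primal and Dual Moves in PDHG to Get a Uniform Linear Rate on Separable Piecewise Linear-Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual hybrid gradient method (PDHG) leaves the ratio of its two step sizes free, and solvers tune it by comparing primal and dual progress. The usual analysis damps these updates and shows only that they preserve convergence. We prove that an undamped rule of this kind improves the worst-case complexity exponentially. After each epoch of fixed length, the rule doubles or halves the primal step size according to which variable has moved more.

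We consider problems $\min_x f(x)+g(Ax)$ with a saddle point, where $f$ and $g$ are sums of univariate convex piecewise linear-quadratic functions with $M$ pieces in total. Let $\|A\|\le1$ and let $\kappa$ bound the inverses of the nonsingular square submatrices of $A$. With an epoch length chosen from $\kappa$ and $M$, PDHG started at distance $R$ from a saddle point reaches a KKT residual $\epsilon$ in $\kappa^2\,\mathrm{poly}(M,\log\kappa)\log(6R/\epsilon)$ iterations. Anchoring the iterates reduces $\kappa^2$ to $\kappa$. The rate is independent of the curvatures, slopes and breakpoints of $f$ and $g$.

Adaptation is necessary for such a bound. Already with two primal and two dual variables, step sizes confined to a bounded range need $\Omega(1/\epsilon)$ iterations, and PDHG without anchoring needs $\Omega(\log^2(1/\epsilon))$ iterations in the worst case for every sequence of ratios prescribed in advance.
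\end{abstract}

\section{Introduction}

The convergence condition of the primal-dual hybrid gradient method \cite{CP11} constrains the product of the primal and dual step sizes but not their ratio. This ratio has a large effect on the running time, so implementations adjust it during the run.

The most common rules enlarge the step size of the variable whose residual or displacement is larger. Residual balance was proposed for ADMM in \cite{HYW00} and for PDHG in \cite{GLY15}, and the solver PDLP compares the displacements between restarts \cite{ADH21}. Theory says little in favor of these rules. The convergence proof of \cite{GLY15} requires summable updates, which confines the step sizes to a bounded range. Fercoq \cite{Fer24} allows unbounded changes, driven by estimates of the convergence rate, but leaves open whether adaptation provably makes PDHG faster. For linear programs the prospects look poor at first sight: as recalled in \cite{Fer24}, the asymptotic rate does not depend on the ratio at all \cite{LFP18}.

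We answer this question for a simple balancing rule. We run $N$ iterations with steps $\tau$ and $\sigma$ and measure the displacements $\Delta x$ and $\Delta y$. If $\|\Delta x\|^2/\tau\ge\|\Delta y\|^2/\sigma$, we double $\tau$ and halve $\sigma$. Otherwise we do the opposite. The updates are never slowed down.

Our result concerns $\min_x f(x)+g(Ax)$ where $f$ and $g$ are separable, convex and piecewise linear-quadratic, and a saddle point exists. This class contains linear programs, the Lasso, support vector machines and anisotropic total variation denoising. Let $M$ be the number of pieces, normalize $\|A\|\le 1$, and let $\kappa$ bound the inverses of the nonsingular square submatrices of $A$. For a suitable $N=N(\kappa,M)$, Theorem~\ref{thm:main} shows that a KKT residual $\epsilon$ is reached after
\[
O\big(M^2\log^2(2\kappa M)\,\log(6R/\epsilon)\big)
\]
epochs, where $R$ is the initial distance to a saddle point. Up to factors polynomial in $M$ and $\log\kappa$, an epoch has $\kappa^2$ iterations, or $\kappa$ iterations with anchoring. No strong convexity constant, sharpness constant or nondegeneracy margin appears.

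With constant steps, PDHG and its restarted versions also converge linearly on such problems, but the rate depends on all the data \cite{Fer22,AHLL23,LY24}. For totally unimodular linear programs with integer data, Hinder's bound \cite{Hin23} is proportional to the largest entry of the cost and right-hand side. In our bound these vectors enter only through $\log R$. The closest guarantee we know is that of Cole, Hertrich, Tao and V\'egh \cite{CHTV23}. Their first-order method for linear programs fixes variables and modifies the cost along the way, and its complexity is cubic in a circuit imbalance measure of $A$ and in $\log(1/\epsilon)$. Our exponents in the dimension are worse than in these two works. On the other hand, we get a single logarithm, we allow quadratic terms, and we only need to act on the step sizes of PDHG.

We also show that the gain is due to adaptation. On problems with bounded $\kappa$, $M$ and $R$, the best constant ratio and the damped rule of \cite{GLY15} both need $\Omega(1/\epsilon)$ iterations. Moreover, for PDHG without anchoring, every sequence of ratios fixed in advance needs $\Omega(\log^2(1/\epsilon))$ iterations in the worst case.

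The proof has two parts. A proximity argument first shows that an epoch acts like two independent proximal point methods, one on the primal objective and one on the dual objective. We then describe the remaining work by a staircase in the plane. The balancing rule makes the algorithm walk to a corner of this staircase and cut it. Since the corners lie near a small number of lines, we can count how often this happens.

\section{Problem, notation and primal-dual algorithm}

All norms are Euclidean. We write $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and look for a saddle point of
\[
L(x,y)=f(x)+\langle Ax,y\rangle-g^*(y),
\]
that is, a zero of $F(x,y)=(\partial f(x)+A^\top y)\times(\partial g^*(y)-Ax)$.

\subsection{Assumptions}
\label{sec:assumptions}

The following assumptions hold throughout the paper.
\begin{itemize}
\item There is a saddle point $z_*=(x_*,y_*)$, which we fix.
\item $f(x)=\sum_i f_i(x_i)$ and $g(u)=\sum_j g_j(u_j)$, where the $f_i$ and $g_j$ are proper, closed, convex and piecewise linear-quadratic. The graphs of their subdifferentials are then monotone polygonal lines. We denote by $M\ge n+m$ the total number of segments of these lines, counting vertical and unbounded ones.
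\item $\|A\|\le1$, which is a normalization, and $\kappa\ge1$ satisfies $\|A_{I,J}^{-1}\|\le\kappa$ for every nonsingular square submatrix $A_{I,J}$ of $A$.
\end{itemize}
For instance, a linear program in standard form has $M=2n+m$.

The primal and dual objectives are
\[
P(x)=f(x)+g(Ax),\qquad D(y)=g^*(y)+f^*(-A^\top y).
\]
The function $D$ has the same form as $P$, with the same $M$ and $\kappa$. Hence every statement about $P$ has a dual counterpart with the same proof. For $v,r>0$, we shall use the closed sets
\[
C(v)=\{x:\exists p\in\partial P(x),\ \|p\|\le v\}\ni x_*,\qquad
C'(r)=\{y:\exists d\in\partial D(y),\ \|d\|\le r\}\ni y_* .
\]

\subsection{The Tri-PD form of PDHG}

We use the formulation of \cite{LP18}, with $\tau=s/2$ and $\sigma=1/(2s)$ for a ratio $s>0$. One iteration $z^+=T_s(z)$ is
\[
\bar x=\prox_{\tau f}(x-\tau A^\top y),\qquad
y^+=\prox_{\sigma g^*}(y+\sigma A\bar x),\qquad
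x^+=\bar x-\tau A^\top(y^+-y).
\]
We say that $q=(p,d)$ is a \emph{residual} of $(x,y)$ if $q\in F(x-\frac14A^\top d,\,y)$. This notion does not depend on $s$. The optimality conditions of the two proximal operators give
\begin{equation}
z^+=T_s(z)\iff\Big(\frac{x-x^+}{\tau},\frac{y-y^+}{\sigma}\Big)\text{ is a residual of }z^+ .
\label{eq:residual}
\end{equation}
Each iteration thus provides a residual $q\in F(\bar x,y^+)$, and our stopping criterion is $\|q\|\le\epsilon$. For a linear program, it means that $(\bar x,y^+)$ is exactly optimal after a perturbation of size at most $\epsilon$ of the cost and right-hand side.

Let $q,q'$ be residuals of $z,z'$. Monotonicity of $F$ gives
$\langle q-q',z-z'\rangle\ge\frac14\langle p-p',A^\top(d-d')\rangle\ge-\frac18\|q-q'\|^2$, so that
\[
\|z-z'\|^2+\tfrac18\|q-q'\|^2\le\|(z+q/2)-(z'+q'/2)\|^2 .
\]
By \eqref{eq:residual}, $T_1$ is therefore nonexpansive. Taking $z'=T_1(z)=z-q'/2$, we also get
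\begin{equation}
\|q'\|^2+\tfrac12\|q-q'\|^2\le\|q\|^2 .
\label{eq:decrease}
\end{equation}

Finally, any ratio can be reduced to $s=1$. If we replace $f$ by $f(s\,\cdot)/s$ and $g^*$ by $g^*/s$, then $T_s$ becomes $T_1$ in the variables $(x/s,y)$. The residual $(p,d)$ becomes $(p,d/s)$, while $A$, $\kappa$ and $M$ do not change.

\section{Separable case}

\subsection{Decoupling the primal and dual problems}

Our first lemma says that a primal residual is a subgradient of the primal objective at a nearby point. Its proof is the conformal decomposition argument used for the proximity theorems of \cite{CGST86,HS90}.

\begin{lemma}
\label{lem:decoupling}
If $(p,d)\in F(x,y)$, then there exist $\hat x$ and $\hat y$ such that
\[
p\in\partial P(\hat x),\quad\|\hat x-x\|\le\kappa\|d\|,\qquad
d\in\partial D(\hat y),\quad\|\hat y-y\|\le\kappa\|p\| .
\]
\end{lemma}

\begin{proof}
Let $\Psi(w_1,w_2)=f(w_1)-\langle p,w_1\rangle+g(w_2)$ and $w=(x,Ax+d)$. We have $(-A^\top y,y)\in\partial\Psi(w)$, so $\Psi(w+\zeta)\ge\Psi(w)$ whenever $\zeta_2=A\zeta_1$.

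Take $u\in\dom P$ and $\xi=(u,Au)-w$. Consider the polyhedron of all $\zeta$ such that $\zeta_2-A\zeta_1=-d$ and each coordinate of $\zeta$ is zero or has the sign of the same coordinate of $\xi$. It contains $\xi$ and it contains no line. Hence $\xi=\xi'+\xi''$, where $\xi'$ is a convex combination of vertices and $\xi''$ is a recession direction.

At a vertex $\zeta$, the columns of $[-A,\ I]$ in the support of $\zeta$ are linearly independent. If the support $J$ of $\zeta_1$ is not empty, we can therefore find rows $I'$ outside the support of $\zeta_2$ such that $A_{I',J}$ is square and nonsingular. Then $\zeta_{1,J}=A_{I',J}^{-1}d_{I'}$. This proves $\|\xi'_1\|\le\kappa\|d\|$.

The coordinates of $\xi'$ and $\xi''$ never have opposite signs, and $\Psi$ is separable and convex. Thus
\[
\Psi(w+\xi')+\Psi(w+\xi'')\le\Psi(w)+\Psi(w+\xi).
\]
Since $\xi''_2=A\xi''_1$, we obtain $\Psi(w+\xi')\le\Psi(w+\xi)$. Moreover $w+\xi'=(u',Au')$ with $u'=x+\xi'_1$. So the infimum of $P-\langle p,\cdot\rangle$ equals its infimum on the closed ball of center $x$ and radius $\kappa\|d\|$, where it is attained at some $\hat x$. The dual statement follows by symmetry.
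\end{proof}

\subsection{Points with a small subgradient}

The set $C(v)$ need not be convex, but it is close to a polyhedron. Let $a_1,\dots,a_{n+m}$ be the rows of $\bar A=\left[\begin{smallmatrix}I\\A\end{smallmatrix}\right]$, which have norm at most $1$. Block elimination shows that every nonsingular $n\times n$ submatrix of $\bar A$ has an inverse of norm at most $3\kappa$.

The vector $(-A^\top y_*,y_*)$ is a subgradient of $(w_1,w_2)\mapsto f(w_1)+g(w_2)$ at $\bar Ax_*$, and it belongs to the kernel of $\bar A^\top$. Subtracting the corresponding linear terms from the $f_i$ and $g_j$, we can write
\[
P(x)=\sum_{i=1}^{n+m}\psi_i(\langle a_i,x\rangle),\qquad\text{where $\langle a_i,x_*\rangle$ minimizes $\psi_i$.}
\]
We define the closed intervals $I_i(v)=\{w:\partial\psi_i(w)\cap[-v,v]\ne\emptyset\}$ and
\[
e(x,v)=\max_i\ \dist(\langle a_i,x\rangle,I_i(v)).
\]

\begin{lemma}
\label{lem:box}
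Let $\beta=3\kappa M$. For all $x$ and all $v>0$,
\[
e(x,\beta v)\le\dist(x,C(v))\le\beta\,e(x,v/\beta).
\]
\end{lemma}

\begin{proof}
The upper bound is Hoffman's argument \cite{Hof52}. The polyhedron $\{u:e(u,v/\beta)=0\}$ contains $x_*$. It is included in $C(v)$, since $P$ has a subgradient of norm at most $(n+m)v/\beta$ at each of its points. Let $u$ be the projection of $x$ onto it. We can write $x-u=\sum_i\lambda_ia_i$, where the $a_i$ involved are linearly independent and $\lambda_i$ is normal to $I_i(v/\beta)$ at $\langle a_i,u\rangle$. Completing these rows into a basis gives $\|\lambda\|\le3\kappa\|x-u\|$. Therefore
\[
\|x-u\|^2=\sum_i\lambda_i\langle a_i,x-u\rangle\le\sum_i|\lambda_i|\,e(x,v/\beta)\le\beta\|x-u\|\,e(x,v/\beta).
\]

For the lower bound, as $e(\cdot,\beta v)$ is $1$-Lipschitz, it is enough to show that it vanishes on $C(v)$. Suppose that $u\in C(v)$ and $\langle a_i,u\rangle\notin I_i(\beta v)$. In particular $\langle a_i,x_*-u\rangle\ne0$. Consider the vectors $h$ such that $|\langle a_i,h\rangle|=1$ and each $\langle a_l,h\rangle$ is zero or has the sign of $\langle a_l,x_*-u\rangle$. They form a nonempty polyhedron without lines, and a vertex $h$ satisfies $\|h\|\le3\kappa$. For small $t>0$, going from $u$ to $u+th$ increases no term $\psi_l$ and decreases $\psi_i$ by more than $\beta vt$. Thus $P(u+th)<P(u)-vt\|h\|$, which contradicts $u\in C(v)$.
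\end{proof}

\section{Adaptive step sizes without slow-down}

\subsection{The adaptive algorithm}

Our method is Algorithm~\ref{alg:balance}. For $\theta=0$, it is PDHG with no change other than its step sizes. In this case $x_{k-1}-x_k$ is $\tau$ times the sum of the primal residuals of the epoch, so the test reads $\tau\|\sum p\|^2\ge\sigma\|\sum d\|^2$. It is thus a residual balance rule in which the residuals are averaged and weighted by the step sizes. It also moves the ratio in the same direction as the primal weight update of \cite{ADH21}. For $\theta>0$, the iterates are anchored at the beginning of the epoch, as in \cite{LY24} but with a constant weight.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE Input: $z_{\mathrm{init}}$, epoch length $N$, anchoring weight $\theta\in[0,1)$
\STATE $z_0=T_1(z_{\mathrm{init}})$ with residual $q_0$, \quad $s_0=s_1=1$
\FOR{$k=1,2,\dots$}
\STATE $u_0=z_{k-1}$ and $u_{j+1}=(1-\theta)\,T_{s_k}(u_j)+\theta z_{k-1}$ for $j=0,\dots,N-1$
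\STATE $z_k=T_{s_k}(u_{N-1})$, with residual $q_k=(p_k,d_k)$ given by \eqref{eq:residual}
\IF{$\|x_k-x_{k-1}\|\ge s_k\|y_k-y_{k-1}\|$}
\STATE $s_{k+1}=2s_k$
\ELSE
\STATE $s_{k+1}=s_k/2$
\ENDIF
\ENDFOR
\end{algorithmic}
\caption{PDHG with balance of primal and dual moves}
\label{alg:balance}
\end{algorithm}

Let $\tilde M=M\log_2(2\kappa M)$ and $\delta=c_0\tilde M^{-4}$, where $c_0>0$ is a small absolute constant fixed in the proof of Theorem~\ref{thm:main}. We consider two choices of parameters:
\begin{align*}
\text{plain:}&&&\theta=0,\quad B=\lceil16\kappa/\delta\rceil,\quad J=\lceil8B/\delta^2\rceil,\quad N=JB,\quad K=N/2;\\
\text{anchored:}&&&\theta=\delta/(16\kappa),\quad J=1,\quad N=\lceil\theta^{-1}\ln(2/\delta)\rceil,\quad K=1/(2\theta).
\end{align*}
The number $K$ will play the role of the total step length of an epoch. We also set $\eta=40\sqrt\delta$ and take $c_0$ small enough to have $\eta\le1/100$. In both cases, $K\ge4$ and $\eta K\ge1$.

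\subsection{Effect of one epoch}

\begin{lemma}
\label{lem:epoch}
Consider an epoch with $s=1$ that goes from $z$ to $z^+$ and ends with the residual $q^+$. Suppose that $z$ has a residual of norm at most $\rho$. Then for all $v>0$,
\begin{align}
\dist(x^+,C(v))&\le\dist(x,C(v))+\delta K\rho,\label{eq:a}\\
\|x^+-x\|&\le2\dist(x,C(v))+Kv+\delta K\rho,\label{eq:b}\\
\dist(x^+,C(v))&\le\delta K\rho\qquad\text{if }v\ge\|x^+-x\|/K+\sqrt{6\delta}\,\rho .\label{eq:c}
\end{align}
The same inequalities hold for $y$ and $C'$. Moreover,
\begin{equation}
\|q^+\|^2\le\|z^+-z\|^2/K^2+12\delta\rho^2 .\label{eq:d}
\end{equation}
\end{lemma}

\begin{proof}
Let $h=K/J$. We first find points $z=z^0,z^1,\dots,z^J=z^+$ and residuals $q^c$ of $z^c$, for $1\le c\le J$, such that $q^J=q^+$ and
\begin{equation}
\|q^+\|\le\|q^c\|\le\rho,\qquad\sum_{c=1}^J\|z^c-z^{c-1}+hq^c\|\le\frac{\delta K\rho}2 .
\label{eq:chain}
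\end{equation}
Write $T_1(u_j)=u_j-\tilde q_{j+1}/2$. By \eqref{eq:decrease}, $\|\tilde q_1\|\le\rho$.

In the plain case, \eqref{eq:decrease} shows that $\|\tilde q_j\|$ is nonincreasing and that $\sum_j\|\tilde q_{j+1}-\tilde q_j\|^2\le2\rho^2$. We take $z^c=u_{cB}$ and $q^c=\tilde q_{cB}$. As $h=B/2$, the sum in \eqref{eq:chain} is at most
\[
\frac B2\sum_{j=1}^{N-1}\|\tilde q_{j+1}-\tilde q_j\|\le\frac B2\sqrt{2N}\rho=K\rho B\sqrt{2/N}\le\frac{\delta K\rho}{2} .
\]

In the anchored case, the inner iteration is a contraction, so $\|u_{j+1}-u_j\|\le(1-\theta)^{j+1}\rho/2$. Summing gives $\theta\|z-u_j\|\le(1-\theta)(1-(1-\theta)^j)\rho/2$. We also have
\[
u_{j+1}-u_j=\theta(z-u_j)-(1-\theta)\tilde q_{j+1}/2=\theta(z-T_1(u_j))-\tilde q_{j+1}/2 .
\]
For $j=N-1$, the first equality yields $\|q^+\|\le\rho$. The second yields $\|z^+-z+Kq^+\|\le(1-\theta)^NK\rho\le\delta K\rho/2$. This proves \eqref{eq:chain}.

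By Lemma~\ref{lem:decoupling}, there are points $\hat x^c$ with $p^c\in\partial P(\hat x^c)$ and $\|\hat x^c-x^c\|\le(\kappa+\frac14)\rho\le2\kappa\rho$. Set $\hat x^0=x$, $e_c=\hat x^c-\hat x^{c-1}+hp^c$ for $1\le c\le J$, and $e_{J+1}=x^+-\hat x^J$. Both choices of parameters satisfy $4\kappa J\le\delta K/2$. Hence
\[
\hat x^c=\prox_{hP}(\hat x^{c-1}+e_c),\qquad\sum_{c=1}^{J+1}\|e_c\|\le\delta K\rho ,
\]
and the epoch is an inexact proximal point method on $P$.

If $u\in C(v)$, then $u=\prox_{hP}(u+hp)$ for some $\|p\|\le v$. So $\|\prox_{hP}(u)-u\|\le hv$, which implies $\prox_{hP}(u)\in C(v)$. The point $u'$ obtained from $u$ by $J$ exact proximal steps thus satisfies $u'\in C(v)$ and $\|u'-u\|\le Kv$. By nonexpansiveness, $\|x^+-u'\|\le\|x-u\|+\delta K\rho$. This gives \eqref{eq:a} and \eqref{eq:b}.

The other two claims come from an inexact version of a standard estimate for the proximal point method \cite{Gul91}. For $1\le b\le J$, the subgradient inequalities at the points $\hat x^c$, $c>b$, and at $\hat x^b$ give
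\[
h\sum_{c>b}\|p^c\|^2-\delta K\rho^2\le P(\hat x^b)-P(\hat x^J)\le h\sum_{c>b}\langle p^b,p^c\rangle+\delta K\rho^2 .
\]
We sum over $b$, multiply by $2/h$ and add $\sum_c\|p^c\|^2$ to both sides. With $\bar p=\frac1J\sum_cp^c$, we obtain
\begin{equation}
\sum_{c=1}^J\frac{2c-1}{J^2}\|p^c\|^2\le\|\bar p\|^2+4\delta\rho^2\le\frac{\|x^+-x\|^2}{K^2}+6\delta\rho^2,
\label{eq:weighted}
\end{equation}
where we used $\|\bar p\|\le\rho$ and $\|\bar p-(x-x^+)/K\|\le\delta\rho$. The weights sum to $1$. So under the condition of \eqref{eq:c}, some $\hat x^c$ belongs to $C(v)$, and comparing with exact proximal steps from this point proves \eqref{eq:c}. Finally, we add \eqref{eq:weighted} to its dual counterpart and use $\|q^+\|\le\|q^c\|$ to get \eqref{eq:d}.
\end{proof}

\subsection{Monitoring the remaining work}

The quantities of this section are used only in the analysis. Let $R=\|z_{\mathrm{init}}-z_*\|$ and $0<\epsilon\le R$. We measure the size of the primal and dual moves by $r_0=v_0=2R$ and
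\begin{equation}
r_k=\max\Big(\frac{\|x_k-x_{k-1}\|}K,\ \frac{s_k\|y_k-y_{k-1}\|}K,\ \frac{r_{k-1}}4\Big),\qquad v_k=\frac{r_k}{s_k}.
\label{eq:rk}
\end{equation}
Note that $r_k\ge r_{k-1}/8$ and $v_k\ge v_{k-1}/8$. We claim that
\begin{equation}
\|(s_kp_k,d_k)\|\le2r_k\qquad\text{for all }k\ge0 .
\label{eq:resbound}
\end{equation}
This holds for $k=0$ because $T_1$ is nonexpansive and fixes $z_*$. If it holds at $k-1$, then $\|(s_kp_{k-1},d_{k-1})\|\le4r_{k-1}\le16r_k$. After the reduction to $s=1$, Lemma~\ref{lem:epoch} thus applies to epoch $k$ with $\rho=16v_k$. By \eqref{eq:d}, $\|(s_kp_k,d_k)\|^2\le(2+3072\,\delta)r_k^2\le4r_k^2$, as claimed.

Let $X_k(v)=\dist(x_k,C(v))/K$ and $Y_k(r)=\dist(y_k,C'(r))/K$. These functions are nonincreasing. Since $16\delta\le\eta^2$ and $16\sqrt{6\delta}\le\eta$, inequalities \eqref{eq:a}--\eqref{eq:c} give, for $k\ge1$ and $v>0$,
\begin{align}
X_k(v)&\le X_{k-1}(v)+\eta^2r_k,\label{eq:A}\\
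\|x_k-x_{k-1}\|/K&\le2X_{k-1}(v)+s_kv+\eta^2r_k,\label{eq:B}\\
X_k((1+\eta)v_k)&\le\eta^2r_k .\label{eq:C}
\end{align}
The dual inequalities are obtained by replacing $(X,x,r,v,s)$ with $(Y,y,v,r,1/s)$.

For $k\ge1$, we define the staircase $S_k\subset(0,+\infty)^2$ as the union of four sets:
\begin{align*}
&\text{the current rectangle}&&\{(r,v):r\le r_k,\ v\le v_k\},\\
&\text{the primal part}&&\{(r,v):X_k(v)\ge\eta\max(r,r_k)\},\\
&\text{the dual part}&&\{(r,v):Y_k(r)\ge\eta\max(v,v_k)\},\\
&\text{the target square}&&(0,\epsilon/3]^2 .
\end{align*}
A point $(r,v)$ of the primal part means that $x_k$ must still travel at least $\eta Kr$ before the slope of $P$ drops to $v$. The set $S_k$ is stable under decreasing either coordinate. By \eqref{eq:C},
\begin{equation}
v<(1+\eta)v_k\ \text{ on the primal part},\qquad r<(1+\eta)r_k\ \text{ on the dual part}.
\label{eq:sides}
\end{equation}
Finally, let $\pi_k=(2r_k,v_k)$ if $s_{k+1}=2s_k$, and $\pi_k=(r_k,2v_k)$ otherwise.

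The next lemma says that the staircase almost never grows, and that the algorithm moves along it in a direction where there is room. This is the only place where we use the direction chosen by the balancing rule.

\begin{lemma}
\label{lem:monotone}
Let $\mu=(1+\eta)/(1-5\eta)$. Then $S_1\subset(0,R]^2$ and, for all $k\ge2$,
\[
\pi_k\in\mu S_{k-1},\qquad S_k\subset\mu S_{k-1}.
\]
\end{lemma}

\begin{proof}
Since $s_1=1$, the points $z_0$ and $z_1$ are within distance $R$ of $z_*$. As $K\ge4$, we get $r_1=v_1=R/2$. Moreover $X_1$ and $Y_1$ are bounded by $R/K\le\eta R$. With \eqref{eq:sides}, this gives the first claim.

Let $k\ge2$. We shall use the implication
\begin{equation}
r\ge r_{k-1}/16\ \text{ and }\ X_{k-1}(v)\ge\eta r\quad\Longrightarrow\quad(r,v)\in(1+\eta)S_{k-1}.
\label{eq:implication}
\end{equation}
Indeed, if $r\ge r_{k-1}$, the point is in the primal part. Otherwise, $X_{k-1}(v)>\eta^2r_{k-1}$ and \eqref{eq:C} give $v<(1+\eta)v_{k-1}$, so the point is in the dilated rectangle.

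If the maximum in \eqref{eq:rk} is attained by the last term, then $\pi_k\le(r_{k-1},v_{k-1})$ coordinatewise and $\pi_k\in S_{k-1}$. Suppose that it is not, and that $s_{k+1}=2s_k$. By the balancing rule, $r_k=\|x_k-x_{k-1}\|/K$. Then \eqref{eq:B} with $v=(1-5\eta)v_k$ gives
\[
X_{k-1}(v)\ge(5\eta-\eta^2)r_k/2\ge2\eta r_k ,
\]
and \eqref{eq:implication} shows that $\pi_k\in\mu S_{k-1}$. If $s_{k+1}=s_k/2$, then $v_k=\|y_k-y_{k-1}\|/K$ and the argument is symmetric.

The current rectangle of $S_k$ lies below $\pi_k$, so it is included in $\mu S_{k-1}$. The same is true of the target square. For $(r,v)$ in the primal part, let $r'=\max(r,r_k)$. By \eqref{eq:A}, $X_{k-1}(v)\ge\eta(1-\eta)r'$, and \eqref{eq:implication} gives $(r,v)\in\mu S_{k-1}$. The dual part is treated in the same way.
\end{proof}

\subsection{Corners of the staircase}

We now use the finite number of pieces. We call \emph{base heights} at epoch $k$ the following numbers:
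\begin{itemize}
\item the absolute values of the nonzero ordinates of the vertices of the graphs of the $\partial\psi_i$;
\item $h_k(\lambda)=\sup\{v:(\lambda v,v)\in S_k\}$, for each $\lambda\in(0,+\infty)$ such that a segment of one of these graphs has slope $1/\lambda$.
\end{itemize}
There are at most $2M$ of them. \emph{Base widths} are defined in the same way from the dual objective, with the two coordinates of the plane exchanged.

\begin{lemma}
\label{lem:corners}
Let $\Gamma=8\beta^2MK$ and suppose that $k\ge1$ and $\max(r_k,v_k)>\epsilon/3$. If $(r,v)$ is in the primal part of $S_k$, then there is a base height in $[v/\Gamma,\Gamma v_k]$. If $(r,v)$ is in the dual part, then there is a base width in $[r/\Gamma,\Gamma r_k]$.
\end{lemma}

\begin{proof}
We prove the first statement. By \eqref{eq:C}, there is $u\in C(2v_k)$ with $\|u-x_k\|\le\eta^2Kr_k$. Since $X_k(v)\ge\eta r_k$, we have $\dist(u,C(v))\ge\eta Kr_k/2$. By Lemma~\ref{lem:box}, there is an index $i$ such that $w=\langle a_i,u\rangle$ satisfies
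\[
w\in I_i(2\beta v_k),\qquad\dist(w,I_i(v/\beta))\ge\eta Kr_k/(2\beta).
\]
Without loss of generality, $w$ is on the right of $I_i(v/\beta)$. Over the open interval between them, the graph of $\partial\psi_i$ has its ordinates in $[v/\beta,2\beta v_k]$. One segment of the graph covers a portion of this interval of length at least $\ell=\eta Kr_k/(2\beta M)$. Let $t\in[v/\beta,2\beta v_k]$ be the ordinate of the segment at the right end of this portion.

If the graph has a vertex with ordinate in $[t/2,t]$, we are done. Otherwise, since the graph reaches the ordinate $0$ further left, the segment is not horizontal and it extends down to the ordinate $t/2$. Denoting its slope by $1/\lambda$, we have
\[
\lambda t\ge\ell,\qquad\dist(w,I_i(t/2))\ge\lambda t/2 .
\]
We show that $h_k(\lambda)$ is in the required range.

By Lemma~\ref{lem:box}, $X_k(t/(2\beta))\ge\lambda t/(2K)-\eta^2r_k$. Consider the point $\big(\frac{\lambda t}{4\eta K},\frac t{2\beta}\big)$. If its first coordinate is at least $r_k$, the last inequality puts it in the primal part of $S_k$. If not, it is in the current rectangle. In both cases,
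\[
h_k(\lambda)\ge\min\Big(\frac t{4\eta K},\frac t{2\beta}\Big)\ge\frac v\Gamma .
\]
On the other hand, by \eqref{eq:sides} and $\max(r_k,v_k)>\epsilon/3$, every point of $S_k$ has its first coordinate at most $2r_k$ or its second coordinate at most $2v_k$. Using $\eta K\ge1$, we get
\[
h_k(\lambda)\le2\max(r_k/\lambda,v_k)\le2\max(r_kt/\ell,v_k)\le8\beta^2Mv_k\le\Gamma v_k .\qedhere
\]
\end{proof}

\subsection{Linear convergence rate}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Suppose that the assumptions of Section~\ref{sec:assumptions} hold, and let $R=\|z_{\mathrm{init}}-z_*\|$ and $\tilde M=M\log_2(2\kappa M)$. For every $0<\epsilon\le R$, Algorithm~\ref{alg:balance} with the plain or the anchored parameters produces a residual $\|q_k\|\le\epsilon$ at some epoch
\[
k=O\big(\tilde M^2\log(6R/\epsilon)\big).
\]
The corresponding number of PDHG iterations is
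\[
O\big(\kappa^2\tilde M^{18}\log(6R/\epsilon)\big)\quad\text{(plain)},\qquad
O\big(\kappa\tilde M^{6}\log(\tilde M)\log(6R/\epsilon)\big)\quad\text{(anchored)}.
\]
The implied constants are absolute, and the algorithm depends neither on $\epsilon$ nor on $R$.
\end{theorem}

\begin{proof}
By \eqref{eq:resbound}, $\max(r_k,v_k)\le\epsilon/3$ implies $\|q_k\|\le\epsilon$. So we suppose that $\max(r_k,v_k)>\epsilon/3$ for $1\le k\le\bar k$, with $\bar k\ge3$, and we bound $\bar k$.

We add two constants to the base heights and to the base widths: $\epsilon/3$ and $\min_{k\le\bar k}\min(r_k,v_k)$. We call \emph{height} any number $2^{j/8}V$, where $V$ is a base height and $j$ is an integer with $|j|\le\lceil8\log_2\Gamma\rceil$. \emph{Widths} are defined likewise. We obtain sequences $(V_k^a)_k$ and $(W_k^b)_k$, and the number $\nu$ of pairs $(a,b)$ satisfies
\[
\nu\le(2M+2)^2(2\lceil8\log_2\Gamma\rceil+1)^2=O\big((1+\log(1/c_0))^2\tilde M^2\big).
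\]
Since $\eta=40\sqrt{c_0}\,\tilde M^{-2}$, we can fix the absolute constant $c_0$ so that $\nu\eta\le1/500$.

For each pair, we define
\[
\Theta_k^{ab}=\sup_{(r,v)\in S_k}\min(rV_k^a,\ vW_k^b),\qquad\text{and we set}\qquad\Phi_k=\sum_{a,b}\log_2\Theta_k^{ab}.
\]
By Lemma~\ref{lem:monotone}, heights and widths grow by a factor at most $\mu$ per epoch. Thus $\Theta_k^{ab}\le\mu^2\Theta_{k-1}^{ab}$ for all pairs. We now show that one pair does better.

Fix $3\le k\le\bar k$ and let $c=2^{1/8}(1+\eta)$. Let $V=V_k^a$ be the largest height not exceeding $cv_k$, and $W=W_k^b$ the largest width not exceeding $cr_k$. They exist thanks to the second added constant. We claim that every point $(r,v)$ of $S_k$ outside the current rectangle satisfies $v\le V$ or $r\le W$.

For a point of the primal part, consider the geometric progression of heights generated by the base height of Lemma~\ref{lem:corners}. Its first term is at most $v_k$ and its last term is at least $v$. Its largest term not exceeding $cv_k$ is either the last term or larger than $(1+\eta)v_k$. By \eqref{eq:sides}, it is at least $v$ in both cases, so $V\ge v$. The dual part is symmetric. For the target square, $v_k>\epsilon/3$ implies $V\ge\epsilon/3$ and $r_k>\epsilon/3$ implies $W\ge\epsilon/3$. The claim is proved.

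Let $\Lambda=\min(r_kV,v_kW)$. As $VW\le c\Lambda$, the claim gives
\[
\Theta_k^{ab}\le\max(\Lambda,VW)\le c\Lambda .
\]
The coordinates of $\pi_{k-1}$ have ratio $s_k$ and product $2r_{k-1}v_{k-1}$. Hence
\[
\pi_{k-1}=\gamma_k\,(r_k,v_k),\qquad\gamma_k=\sqrt{\frac{2r_{k-1}v_{k-1}}{r_kv_k}} .
\]
We know that $\pi_{k-1}\in\mu S_{k-2}$, $V_{k-2}^a\ge V/\mu^2$ and $W_{k-2}^b\ge W/\mu^2$. Therefore $\Theta_{k-2}^{ab}\ge\gamma_k\Lambda/\mu^3$. So the ratio $\Theta_k^{ab}/\Theta_{k-2}^{ab}$ is at most $c\mu^3/\gamma_k$ for this pair, and at most $\mu^4$ for the others. Taking logarithms,
\begin{equation}
\Phi_k-\Phi_{k-2}\le4\nu\log_2\mu+\log_2c-\frac12+\frac12\log_2\frac{r_kv_k}{r_{k-1}v_{k-1}} .
\label{eq:potential}
\end{equation}

We sum \eqref{eq:potential} for $k=3,\dots,\bar k$. By Lemma~\ref{lem:monotone}, $S_1$ and $S_2$ are included in $(0,2R]^2$, hence in $(6R/\epsilon)S_k$ for every $k$. So the sum of the left-hand sides is at least $-4\nu\log_2(6R/\epsilon)$. We also have $r_{\bar k},v_{\bar k}\le\mu^{\bar k-1}R$ and $r_2,v_2\ge R/16$. So the last terms of \eqref{eq:potential} sum to at most $(\bar k-2)\log_2\mu+5$. Finally, $\log_2\mu\le10\eta$ and $\log_2c\le\frac18+2\eta$, which gives
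\[
(4\nu+1)\log_2\mu+\log_2c-\frac12\le52\,\nu\eta-\frac38\le-\frac14 .
\]
We conclude that
\[
\bar k\le16\,\nu\log_2(6R/\epsilon)+22 .
\]
The iteration counts follow from $N=O(\kappa^2/\delta^4)$ in the plain case and $N=O(\kappa\delta^{-1}\log(1/\delta))$ in the anchored case.
\end{proof}

\begin{remark}
If $A_0$ is totally unimodular, the inverses of its nonsingular submatrices have entries in $\{-1,0,1\}$. So $A=A_0/\|A_0\|$ admits $\kappa=\|A_0\|\min(m,n)$. For minimum cost flow and transportation problems with linear or separable convex quadratic costs, the number of iterations is thus a polynomial in the size of the graph times $\log(6R/\epsilon)$, for arbitrary real data. For a general matrix, $\kappa$ may be exponentially large in the dimension.
\end{remark}

\begin{remark}
The theorem bounds the first time at which the stopping criterion holds. In other words, the linear rate applies to the smallest residual seen so far, and the residuals need not be monotone. If $\kappa$ is unknown but a bound $\bar R\ge R$ is available, one can try $\kappa=1,2,4,\dots$, each time from $z_{\mathrm{init}}$ and with the budget of the theorem for $\bar R$. These budgets grow geometrically, so the search costs a constant factor.
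\end{remark}

\section{Comparison with damped and prescribed step sizes}

In this section $n=m=2$, $M\le8$, $\kappa\le2$ and $R\le\sqrt2$. On such problems, Algorithm~\ref{alg:balance} with $\theta=0$ and one fixed epoch length needs $O(\log(1/\epsilon))$ iterations. We compare it with runs $z_j=T_{s_j}(z_{j-1})$, where $j$ now counts single iterations and $q_j$ is the residual given by \eqref{eq:residual}.

\subsection{Step sizes in a bounded range}

The following e\begin{proposition}
\label{prop:bounded}
For every $\epsilon>0$ there are a problem and a starting point such that any run with $\max_js_j\le H\min_js_j$ needs at least $1/(\epsilon\sqrt H)$ iterations to reach $\|q_j\|\le\epsilon$, however the ratios are chosen.
\end{proposition}

\begin{proof}
We use a decoupled example, in the spirit of \cite[Proposition~1]{Fer24}. Take $L(x,y)=2\epsilon|x^1|+x^2y^2-2\epsilon|y^1|$ and start from $x=y=(1,0)$. A residual of norm at most $\epsilon$ requires $x^1=y^1=0$. Iteration $j$ changes $x^1$ by at most $\epsilon s_j$ and $y^1$ by at most $\epsilon/s_j$. So after $k$ iterations, success implies $1\le\epsilon^2\sum_js_j\sum_js_j^{-1}\le\epsilon^2k^2H$.
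\end{proof}

This covers a constant ratio tuned with full knowledge of the problem. It also covers the geometrically damped updates of \cite{GLY15}, for which $H$ depends only on the damping parameters.

\subsection{Step sizes prescribed in advance}

A prescribed sequence may sweep a very large range of ratios, but it cannot spend much time near each of them. The same obstruction underlies Newman's root-exponential lower bound in rational approximation \cite{New64}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\in(0,\epsilon_0)$ and every positive sequence $(s_j)$, there are a separable quadratic problem with $n=m=2$, $M=4$, $\kappa\le2$, and a starting point with $R\le\sqrt2$, such that $\|q_j\|>\epsilon$ for all $1\le j\le c\ln^2(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $\bar k=\lfloor c\ln^2(1/\epsilon)\rfloor$. For $a\in[1/2,1]$ and $\mu_f\in[\sqrt\epsilon,1/4]$, consider
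\[
L(x,y)=\frac{\mu_f}2\|x\|^2+a\langle x,y\rangle-\frac{\mu_{g^*}}2\|y\|^2,\qquad\mu_{g^*}=\frac1{16\mu_f}\ge\mu_f .
\]
Set $t_j=\mu_fs_j/2$ and $Q=\sum_{j\le\bar k}\min(t_j,1/t_j)$. Each term of $Q$ has integral at most $2$ with respect to $d\mu_f/\mu_f$. So for small $\epsilon$, we can fix $\mu_f$ such that $Q\le8\bar k/\ln(1/\epsilon)$. It remains to choose $a$.

Let $\omega=4a$, $X=\sqrt{\mu_f}\,x$ and $Y=\sqrt{\mu_{g^*}}\,y$. With $t=t_j$ and $u=1/(64t)$, iteration $j$ acts on each pair of coordinates by
\[
\bar X=\frac{X-t\omega Y}{1+t},\qquad
Y^+=\frac{Y+u\omega\bar X}{1+u},\qquad
X^+=\bar X+\frac\omega{64}(Y^+-\omega\bar X).
\]
This defines a $2\times2$ matrix $G_j(\omega)$ that is polynomial in $\omega$. We study it on the complex annulus $\mathcal A=\{1/2\le|\omega|\le5\}$. Uniformly on $\mathcal A$, we have $G_j=\Pi_0+O(t_j)$ if $t_j\le1$ and $G_j=\Pi_\infty+O(1/t_j)$ if $t_j>1$, where
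\[
\Pi_0=\begin{bmatrix}1&0\\\omega&0\end{bmatrix},\qquad
\Pi_\infty=\begin{bmatrix}0&\omega(\omega^2-63)/64\\0&1\end{bmatrix}.
\]
These matrices are idempotent. With $\varphi(\omega)=\omega^2(\omega^2-63)/64$, they satisfy $\Pi_0\Pi_\infty\Pi_0=\varphi\Pi_0$ and $\Pi_\infty\Pi_0\Pi_\infty=\varphi\Pi_\infty$. The function $\varphi$ has no zero in $\mathcal A$, and we have $\varphi(\mathrm i)=1$ and $|\varphi|\ge1$ on $[2,4]$.

Let $H_j=G_j/\varphi$ if $j\ge2$ and $t_{j-1}\le1<t_j$, and $H_j=G_j$ otherwise. If each $G_j$ were equal to its idempotent approximation, the identities above would bound all products of consecutive $H_j$ on $\mathcal A$ by an absolute constant. Expanding a product with respect to the error terms, we thus get absolute constants $C_0$ and $C_1$ such that
\begin{equation}
\|H_l\cdots H_{k+1}\|\le C_0\prod_{j\le\bar k}\big(1+C_0\min(t_j,1/t_j)\big)\le e^{C_1(1+Q)}\qquad\text{on $\mathcal A$, for }0\le k\le l\le\bar k .
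\label{eq:upper}
\end{equation}

At $\omega=\mathrm i$, every $H_j$ fixes the vector $(1,\mathrm i)$. So the subharmonic function $U=\ln\|H_{\bar k}\cdots H_1\|$ satisfies $U(\mathrm i)\ge0$. Let $\alpha\in(0,1)$ be the harmonic measure of $[2,4]$ at the point $\mathrm i$, in the interior of $\mathcal A\setminus[2,4]$. It is an absolute constant. The two-constant theorem \cite[Section~4.3]{Ran95} states that
\[
U(\mathrm i)\le\alpha\max_{[2,4]}U+(1-\alpha)\max_{\mathcal A}U .
\]
Hence there is $\omega\in[2,4]$ with $U(\omega)\ge-(1/\alpha-1)C_1(1+Q)$, and we take $a=\omega/4$. Using \eqref{eq:upper} again and $|\varphi(\omega)|\ge1$, we obtain
\[
\|G_k\cdots G_1\|\ge\|H_k\cdots H_1\|\ge e^{-C_1(1+Q)/\alpha}\qquad\text{for all }k\le\bar k .
\]

We start from $x=(1,0)$ and $y=(0,4\mu_f)$. The two pairs of coordinates of $(X,Y)$ are then $\sqrt{\mu_f}$ times the two basis vectors, so $\|(X_k,Y_k)\|\ge\sqrt{\mu_f}\,\|G_k\cdots G_1\|$. The residuals are $p_k=\sqrt{\mu_f}\,(\bar X_k+\omega Y_k)$ and $d_k=\sqrt{\mu_{g^*}}\,(Y_k-\omega\bar X_k)$. Therefore
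\[
\|q_k\|\ge\sqrt{\mu_f}\,\|(\bar X_k,Y_k)\|\ge\frac{\sqrt{\mu_f}}2\|(X_k,Y_k)\|\ge\frac12e^{-C_1/\alpha}\,\epsilon^{1/2+8cC_1/\alpha}.
\]
For $c=\alpha/(32C_1)$ and $\epsilon$ small enough, this is larger than $\epsilon$.
\end{proof}

\section{Conclusion}

On separable piecewise linear-quadratic problems, comparing primal and dual moves over sufficiently long epochs gives PDHG a linear rate that depends only on the matrix and on the number of pieces. The step sizes must be allowed to range without bound and, at least without anchoring, they must react to the iterates. In particular, adapting the ratio improves the global complexity on linear programs exponentially in the worst case, although every constant ratio has the same asymptotic rate.

Several questions remain open.
\begin{itemize}
\item Our constants and our powers of $M$ are far too large to guide an implementation, and we report no experiments. We do not know the true dependence on $M$, nor whether the result holds with the adaptive restarts and the exact update formula of PDLP.
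\item The proof uses both separability and the finite number of pieces. It does not cover isotropic total variation, the square-root Lasso or logistic regression.
\item We have not treated randomized coordinate versions of PDHG, for which a stochastic substitute for Lemma~\ref{lem:epoch} would be needed.
\end{itemize}

\end{document}
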